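# A Short Proof of the Gozalo–Linton Limit Theorem for Additivity Tests, with Three Corrections to Its Statement

Claude

*Autonomous unpublished manuscript*

**Summary**

Gozalo and Linton (1997) state that four kernel tests of generalized additivity are asymptotically normal under local alternatives. This paper gives a short proof that needs neither a linear expansion of the integration estimator nor any theory of U-statistics. It assumes at least three covariates, a smooth regression, a smooth positive design density on a rectangle, bounded conditional fourth moments, and undersmoothing. The printed theorem is false without three changes, as examples show. Edge effects must be excluded, the pilot bandwidth must satisfy a further lower bound, and two statistics need an extra centring term in dimension four or more.

*Some key words:* Additive regression; Efron–Stein inequality; Marginal integration; Specification testing.

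*JEL Classification Number:* C12, C14.

## 1 Introduction

An additive regression can be estimated at a one-dimensional rate however many covariates there are (Stone 1985), so it is useful to check additivity against the data. Gozalo and Linton (1997), henceforth GL, proposed four tests built on the integration estimator of Linton and Härdle (1996). Their Theorem 1 gives the limiting distributions under local alternatives.

The difficulty is that this estimator is nonlinear and uses the same data as the residuals. GL linearize it, expand each statistic, and bound the terms separately. Like Härdle and Mammen (1993), they finish with a limit theorem for degenerate U-statistics (Hall 1984; de Jong 1987). Gozalo and Linton (2001) allow for estimated parameters, and Dette and von Lieres und Wilkau (2001) study kernel tests of additivity under fixed alternatives. Related tests appear in Sperlich, Tjøstheim and Yang (2002), Härdle, Huet, Mammen and Sperlich (2004), and Fan and Jiang (2005). Escanciano (2026) removes nuisance estimators from kernel tests by local robustness and cross-fitting. My remarks on GL concern the 1997 text only; I have not checked them against the 2001 article.

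The proof below treats the four statistics together, in three steps.

1. Deleting one observation barely moves an estimated component or its derivative. The Efron–Stein inequality turns this into a bound on a one-dimensional Sobolev norm.
2. A function that is small in this norm is nearly orthogonal to the noise, however it depends on that noise. One application of Cauchy–Schwarz to a cosine series therefore controls the cross terms involving the restricted estimator.
3. The remaining quadratic form links only nearby observations. Cutting the design into slabs reduces it to a sum of independent variables.

The tools are not new. The first is due to Efron and Stein (1981) and Steele (1986). Controlling an estimated function through its smoothness is the idea of stochastic equicontinuity (Andrews 1994), and the series calculation is familiar from Sobolev tests (Giné 1975). Blocking goes back to Bernstein (1927). The contribution is to use them in place of the expansion.

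The theorem cannot be proved exactly as printed. Section 4 states the corrected version and gives a counterexample for each change.

*Notation.* For points, $|\cdot|$ is the maximum norm. For $n$-vectors, $\|\cdot\|$ is the Euclidean norm. Write $x=(x_\alpha,x_{\underline\alpha})$ to separate coordinate $\alpha$ from the rest, and $f_i=f(X_i)$. Positive constants $c,C$ may change from line to line.

## 2 The Hypotheses

Let $X\in\mathbb R^d$, $m(x)=E(Y\mid X=x)$, $u=Y-m(X)$ and $\sigma^2(x)=E(u^2\mid X=x)$. Let $G$ be a known link with inverse $F$. The null hypothesis is that, on a compact rectangle $\mathcal X=\prod_\alpha\mathcal X_\alpha$ with nonempty interior,

$$G\{m(x)\}=\text{const}+\sum_{\alpha=1}^d m_\alpha(x_\alpha).\tag{1}$$

Put $\varphi_\alpha(t)=E[G\{m(t,X_{\underline\alpha})\}\mid X\in\mathcal X]$ and

$$m^0(x)=F\Big\{\sum_\alpha\varphi_\alpha(x_\alpha)-\frac{d-1}{d}\sum_\alpha E[\varphi_\alpha(X_\alpha)\mid X\in\mathcal X]\Big\}.\tag{2}$$

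Then (1) is equivalent to $m=m^0$ on $\mathcal X$. A weight $\pi\ge0$ selects the region tested, which need not be a rectangle. For a bandwidth $h$, the local alternatives are

$$m=m^0+\delta_n\{\lambda+o(1)\}\quad\text{uniformly on }\{\pi>0\},\qquad\delta_n=(nh^{d/2})^{-1/2}.\tag{3}$$

The null hypothesis is included, with $\lambda=0$.

## 3 Estimators and Test Statistics

### 3.1 Estimators

Let $K(x)=\prod_\alpha k(x_\alpha)$ and $K_b(x)=b^{-d}K(x/b)$. The unrestricted estimator is $\hat m_b=\hat r_b/\hat p_b$, where

$$\hat r_b(x)=n^{-1}\sum_iK_b(x-X_i)Y_i,\qquad\hat p_b(x)=n^{-1}\sum_iK_b(x-X_i).$$

Given a pilot bandwidth $h_0$, let $\tilde\varphi_\alpha(t)$ be the average of $G\{\hat m_{h_0}(t,X_{\underline\alpha i})\}$ over the $X_i\in\mathcal X$. Let $\tilde c_\alpha$ be the average of $\tilde\varphi_\alpha(X_{\alpha i})$ over the same observations. The restricted estimator is

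$$\tilde m(x)=F\Big\{\sum_\alpha\tilde\varphi_\alpha(x_\alpha)-\frac{d-1}{d}\sum_\alpha\tilde c_\alpha\Big\}.\tag{4}$$

GL average over the whole sample. The two definitions agree when $\mathcal X$ is the support of $X$.

### 3.2 Statistics

Write $\hat m=\hat m_h$, $\hat u_i=Y_i-\hat m_i$ and $\tilde u_i=Y_i-\tilde m_i$. Let $S_{il}=n^{-1}K_h(X_i-X_l)\pi_i\pi_l$ for $i\ne l$, and $S_{ii}=0$. For a known function $Q$, the statistics are given by

$$n\hat\omega_0=\sum_i\{Q(\hat m_i)-Q(\tilde m_i)\}^2\pi_i,\qquad n\hat\omega_1=\sum_i\tilde u_i(\hat m_i-\tilde m_i)\pi_i,$$

$$n\hat\omega_2=\tilde u^\top S\tilde u,\qquad n\hat\omega_3=\sum_i(\tilde u_i^2-\hat u_i^2)\pi_i.$$

Note that $\hat\omega_3=2\hat\omega_1-\hat\omega_0$ when $Q$ is the identity. Put $\bar\pi=\pi\,Q'(m)^2$.

## 4 Asymptotic Results

### 4.1 The Limit Theorem

**ASSUMPTION A.** *There is a compact rectangle $\mathcal U\supseteq\mathcal X$ for which the following hold.*

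*(a) For each $n$, the pairs $(Y_i,X_i)$ are i.i.d. The law of $X$ is fixed, and on $\mathcal U$ it has a positive, $q$ times continuously differentiable density $p$.*

*(b) On $\mathcal U$, $\lambda$ is continuous and $E(u^4\mid X)\le C$. The functions $m$ and $\sigma^2$ may depend on $n$, but converge uniformly to continuous limits. Either $m$ or $m-\delta_n\lambda$ has continuous derivatives up to order $q$, bounded uniformly in $n$.*

*(c) On $\mathcal U$, $m$ stays in a compact subset of an open interval on which $G$ and $Q$ are twice continuously differentiable and $G'\ne0$.*

*(d) The weight $\pi$ is bounded, continuous almost everywhere, and zero off $\mathcal X$. In the limit, $\int\sigma^4\bar\pi^2>0$.*

*(e) The kernel $k$ is symmetric, Lipschitz, compactly supported and of order $q$, with $\int k=1$.*

*(f) Either $\mathcal X$ lies in the interior of $\mathcal U$, or $\mathcal X=\mathcal U$ is the support of $X$ and, for $b\in\{h,h_0\}$,*

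$$E\hat p_b\ge c,\qquad E\hat r_b/E\hat p_b=m+o(\delta_n)\qquad\text{uniformly on }\mathcal X.\tag{5}$$

**ASSUMPTION B.** *(a) $nh^{2d}\to\infty$ and $nh^{d/2+2q}\to0$. (b) $h_0\le h$ and $h^{d/2}/h_0\to0$. (c) $nh_0^d\delta_n\to\infty$.*

Conditions B(a) and B(b) force $d>2$ and $q>3d/4$. They are GL's conditions with the $\epsilon$ margins removed; GL impose the second half of B(a) in the text preceding their theorem. Fourth moments replace their exponential moments, which I read as bounded uniformly in $x$. In the interior case of A(f), (5) follows from Taylor's theorem, because $h^q=o(\delta_n)$.

Let $W$ have entries $w_{il}=n^{-1}K_h(X_i-X_l)/\hat p_h(X_i)$ when $\pi_i>0$, and zero otherwise. Put $\rho=WW^\top$. GL's centrings are

$$\mu_{n0}=h^{d/2}\sum_{i,l}w_{il}^2\sigma_l^2\bar\pi_i,\qquad\mu_{n1}=h^{d/2}\sum_iw_{ii}\sigma_i^2\pi_i,\qquad\mu_{n2}=0,$$

and $\mu_{n3}=2\mu_{n1}-\mu_{n0}$ with $Q$ the identity. Their variances are $V_{nj}=2h^d\sum_{i\ne l}a_{j,il}^2\sigma_i^2\sigma_l^2$ and their noncentralities are $\Delta_{nj}(\lambda)=\Lambda_j/V_{nj}^{1/2}$, where:

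| $j$ | $a_{j,il}$ | $\Lambda_j$ |
|---|---|---|
| 0 | $\rho_{il}(\bar\pi_i\bar\pi_l)^{1/2}$ | $\int\lambda^2\bar\pi p$ |
| 1 | $w_{il}(\pi_i\pi_l)^{1/2}$ | $\int\lambda^2\pi p$ |
| 2 | $S_{il}$ | $\int\lambda^2\pi^2p^2$ |
| 3 | $(2w_{il}-\rho_{il})(\pi_i\pi_l)^{1/2}$ | $\int\lambda^2\pi p$ |

Finally, let $B_i=\sum_lw_{il}\{m(X_l)-m(X_i)\}$ be the bias of $\hat m_i$ given the design, and set

$$\beta_{n0}=h^{d/2}\sum_iB_i^2\bar\pi_i,\qquad\beta_{n1}=\beta_{n2}=0,\qquad\beta_{n3}=-h^{d/2}\sum_iB_i^2\pi_i.\tag{6}$$

**THEOREM 1.** *Let Assumptions A and B and (3) hold, and put $T_{nj}=(nh^{d/2}\hat\omega_j-\mu_{nj}-\beta_{nj})/V_{nj}^{1/2}$. Then, with $\Phi$ the standard normal distribution function,*

$$\sup_z\big|\Pr\{T_{nj}-\Delta_{nj}(\lambda)\le z\}-\Phi(z)\big|\to0,\qquad j=0,1,2,3.\tag{7}$$

*Moreover $\beta_{nj}=O_p(h^{2-d/2})+o_p(1)$, so these terms can be omitted when $d=3$.*

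### 4.2 Why the Statement Has to Change

Theorem 1 departs from the printed statement in its treatment of edges, in B(c), and in the terms (6). None of these changes can simply be dropped. The following examples all satisfy the null hypothesis and GL's bandwidth conditions, and are verified in the Appendix. Unless stated otherwise, $X$ is uniform on $\mathcal U=[0,1]^d$, $\mathcal X$ is interior, $\pi=1_{\mathcal X}$, $G$ and $Q$ are the identity, $h$ is a power of $n$, and $u=\pm1/2$ is a fair sign independent of $X$.

**EXAMPLE 1 (edges).** (i) If $X$ is standard normal and one averages over the whole sample, then $\tilde m$ is undefined with probability tending to one. (ii) Let $\mathcal X=\mathcal U$, $m(x)=x_1$ and $h_0=h/\log n$, and suppose $\int_{-\infty}^tk>0$ for all $t\ge0$. With GL's centring, the statistic for $j=0$ tends to infinity.

GL's proof uses (5) as well, through their uniform rate (21). Their assumptions do not imply it at a boundary.

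**EXAMPLE 2 (pilot bandwidth).** Let $d=3$, $q=4$, $h=n^{-1/7}$, $h_0=h^{17/12}$, $G=\log$ and $m\equiv1$. Then $nh_0^d\delta_n=1$, and all four $T_{nj}$ have normal limits with strictly positive means.

**EXAMPLE 3 (centring).** Let $d\ge4$, $m(x)=x_1$ and $h_0=h$. Then (7) fails for $j=0,3$ if $\beta_{nj}$ is omitted.

Condition B(c) follows from B(a) whenever $h_0\ge h^{5/4}$. Example 2 shows that it is sharp over the class of links. For affine links it can be relaxed.

**THEOREM 2.** *Suppose that $G$ is affine, $\mathcal X$ is interior to $\mathcal U$, and $E(e^{t|u|}\mid X)\le C$ on $\mathcal U$ for some $t>0$. Then Theorem 1 holds with B(c) replaced by $nh_0^{d-2}\delta_n\to\infty$ and $nh_0^d\ge n^\epsilon$ for some $\epsilon>0$.*

For $d=3,4$, these two conditions hold on GL's entire range of bandwidths.

## 5 Conclusion

Three properties of the restricted estimator drive the result: it is additive on the link scale, its bias is $o(\delta_n)$, and no single observation moves it much. Its leading term never has to be identified. I have not treated estimated centrings or the bootstrap. For $d\ge4$, feasible versions of the tests based on $\hat\omega_0$ and $\hat\omega_3$ must account for (6).

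## 6 Appendix

Put $s=h^{-d/2}$, $\delta=\delta_n$, $N=nh^d$ and $N_0=nh_0^d$. Then

$$n\delta^2=s,\qquad n/N=s^2,\qquad h_0^{-1}=o(s),\qquad N^{-1}=o(\delta),\qquad\delta=o(h\wedge N^{-1/2}).$$

Take $k$ to be supported on $[-1,1]$; other supports only change constants. Observations outside $\mathcal U$ play no part for large $n$ and are left out of all sums. A superscript $(l)$ means that observation $l$ is deleted, with divisors unchanged.

Besides Bernstein's inequality and Lyapunov's central limit theorem, the proof uses two standard inequalities.

- *Efron–Stein* (Boucheron, Lugosi and Massart 2013, Theorem 3.1). If $T$ is a square-integrable function of independent observations, and $T^{(l)}$ does not depend on the $l$th, then $\operatorname{var}T\le\sum_lE(T-T^{(l)})^2$.
- *Burkholder (1973), combined with Minkowski.* Martingale differences satisfy $\{E(\sum\xi_i)^4\}^{1/2}\le C\sum(E\xi_i^4)^{1/2}$.

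**Kernel averages.** For $b\in\{h,h_0\}$, let $\hat\theta_b=(\hat r_b,\hat p_b)$, $\theta_b=E\hat\theta_b$, and

$$R_b(x)=(nb^d)^{-1}\sum_i(1+|Y_i|)1\{|X_i-x|\le2b\}.$$

Expanding the fourth power of an independent sum gives, uniformly in $x$,

$$E|\hat\theta_b(x)-\theta_b(x)|^4\le C(nb^d)^{-2},\qquad ER_b(x)^4\le C.\tag{8}$$

If $L$ is Lipschitz with compact support and $\xi_i$ is $1$, $Y_i$ or $|Y_i|$, then

$$\sup_x\Big|\frac1{nb^d}\sum_i\Big[L\Big(\frac{x-X_i}b\Big)\xi_i-E\Big\{L\Big(\frac{x-X_i}b\Big)\xi_i\Big\}\Big]\Big|=o_p(1).\tag{9}$$

Indeed, B(a) and B(c) give $nb^d\ge n^{3/8}$ eventually. Truncating $Y_i$ at $n^{1/3}$ alters no observation with probability tending to one, and alters the mean by $o(1)$. Bernstein's inequality bounds the probability of a fixed deviation by $2\exp(-cn^{1/24})$. A union bound over a grid of polynomial size finishes the argument. With a grid in $(x,y)$, it also covers $L=K(\cdot)K(\cdot+y)$ uniformly in $y$.

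Dominating the indicator in $R_b$ by a Lipschitz function, and covering slabs by cubes, gives with probability tending to one

$$\sup_xR_b(x)\le C,\qquad\sum_{i:\,X_{\alpha i}\in I}(1+|u_i|)\le Cn|I|\quad\text{for all intervals with }|I|\ge h_0.\tag{10}$$

Also $\hat p_b\ge c$ on $\mathcal X$. Thus $W$ and $S$ have entries $O(1/N)$, with $O(N)$ nonzero entries in each row and column, and so have bounded operator norms.

By (5), there is a compactly supported $C^2$ function $\Gamma$ with $\Gamma(y_1,y_2)=G(y_1/y_2)$ on a fixed neighbourhood of all the points $\theta_b(x)$, $x\in\mathcal X$, for large $n$. By (9), we may replace $G(\hat m_{h_0})$ by $\Gamma(\hat\theta_{h_0})$. Cut off $\hat m$ in the same way, with the identity in place of $G$. For any $x\in\mathcal X$, which may depend on $X_1$,

$$E[\Gamma\{\hat\theta_b(x)\}\mid X_1]=G\{m(x)\}+o(\delta)+O\{(nb^d)^{-1}\}\tag{11}$$

uniformly. To see this, delete observation 1 at a cost $O\{(nb^d)^{-1}\}$, expand $\Gamma$ to second order about the mean $(1-1/n)\theta_b(x)$, and use (8) and (5).

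**PROOF OF THEOREM 1.** Where $\pi_i>0$, put $v_i=\hat m_i-m(X_i)$ and $D_i=m(X_i)-\tilde m_i$. Elsewhere set $v_i=D_i=\lambda_i=0$. On the indices that matter,

$$\tilde u=u+D,\qquad\hat m-\tilde m=v+D,\qquad v=Wu+B.$$

Let $\Pi=\operatorname{diag}(\pi_i)$ and $\bar\Pi=\operatorname{diag}(\bar\pi_i)$. Define

$$A_0=W^\top\bar\Pi W,\quad A_1=\tfrac12(\Pi W+W^\top\Pi),\quad A_2=S,\quad A_3=2A_1-W^\top\Pi W.$$

The theorem rests on four claims, proved below:

$$\|D-\delta\lambda\|^2=o_p(s),\qquad\max_i|D_i|=o_p(1);\tag{12}$$

$$z^\top D=o_p(s)\quad\text{for }z=\Pi u,\ Su,\ \Pi v,\ \bar\Pi v;\tag{13}$$

$$\|B\|^2=O_p(h^2s^2)+o_p(s),\qquad\sum_i|v_i|^3=o_p(s);\tag{14}$$

$$\frac{h^{d/2}u^\top A_ju-\mu_{nj}}{V_{nj}^{1/2}}\Rightarrow N(0,1),\qquad V_{nj}\to_pV_j>0,\qquad n^{-1}\lambda^\top S\lambda\to_p\Lambda_2.\tag{15}$$

Linearizing $Q$ changes $n\hat\omega_0$ by at most $C\sum(|v_i|^3+|D_i|^3)$, which is $o_p(s)$ by (12) and (14). By (13), the cross terms with $D$ drop out:

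$$n\hat\omega_0=v^\top\bar\Pi v+D^\top\bar\Pi D+o_p(s),$$

$$n\hat\omega_1=u^\top\Pi v+D^\top\Pi D+o_p(s),$$

$$n\hat\omega_2=u^\top Su+D^\top SD+o_p(s).$$

By (12), the law of large numbers and (15), the quadratic terms in $D$ equal $s\Lambda_j+o_p(s)$. Now substitute $v=Wu+B$. Given the design, the cross terms between $u$ and $B$ have mean zero and standard deviation at most $C\|B\|=o_p(s)$. Therefore

$$nh^{d/2}\hat\omega_j=h^{d/2}u^\top A_ju+\beta_{nj}+\Lambda_j+o_p(1)$$

for $j=0,1,2$, and by linearity for $j=3$. Claim (15) gives convergence in distribution, which is uniform because $\Phi$ is continuous. The bound on $\beta_{nj}$ follows from (14).

***Proof of (12).*** For a Lipschitz function $g$ on $\mathcal X_\alpha$, put $\|g\|_*^2=\int(g^2+h_0^2g'^2)$. On an interval $I$ with length between $h_0$ and $2h_0$,

$$\sup_Ig^2\le Ch_0^{-1}\int_I(g^2+h_0^2g'^2).$$

Partition $\mathcal X_\alpha$ into such intervals. By (10), simultaneously for all $g$,

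$$\sup g^2\le Ch_0^{-1}\|g\|_*^2,\qquad\sum_{X_i\in\mathcal X}(1+|u_i|)g(X_{\alpha i})^2\le Cn\|g\|_*^2.\tag{16}$$

Fix $\alpha$, write $R=R_{h_0}$, and let

$$\Psi(t)=n^{-1}\sum_{X_i\in\mathcal X}\Gamma\{\hat\theta_{h_0}(t,X_{\underline\alpha i})\}.$$

This function is Lipschitz, and its derivative exists almost surely at each fixed $t$. We have $|h_0\partial_\alpha\hat\theta_{h_0}|\le CR$. Deleting observation $l$ changes $\hat\theta_{h_0}(x)$ and $h_0\partial_\alpha\hat\theta_{h_0}(x)$ by at most

$$C(1+|Y_l|)N_0^{-1}1\{|X_l-x|\le h_0\}.$$

Where this indicator is nonzero, $|h_0\partial_\alpha\hat\theta^{(l)}_{h_0}(x)|\le CR^{(l)}(X_l)$. Since $\Gamma$ has bounded first and second derivatives, for $X_l\in\mathcal U$,

$$
\begin{aligned}
|(\Psi-\Psi^{(l)})(t)|+h_0|(\Psi-\Psi^{(l)})'(t)|
&\le\frac Cn\{1+R(t,X_{\underline\alpha l})\}\\
&\quad+\frac{C(1+|Y_l|)}{nh_0}\,1\{|X_{\alpha l}-t|\le h_0\}\,M_l\,\{1+R^{(l)}(X_l)\},
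\end{aligned}
$$

where

$$M_l=(nh_0^{d-1})^{-1}\#\{i\ne l:X_i\in\mathcal X,\ |X_{\underline\alpha i}-X_{\underline\alpha l}|\le h_0\}.$$

The first term comes from summand $l$, and the second from its effect on the other summands.

Given observation $l$, both $M_l$ and $R^{(l)}(X_l)$ have bounded fourth moments, as in (8). The indicator has probability $O(h_0)$. So the bound has second moment $O\{1/(n^2h_0)\}$. Apply Efron–Stein to $\Psi(t)$ and $\Psi'(t)$, and integrate over $t$:

$$E\|\Psi-E\Psi\|_*^2\le C/(nh_0).$$

Let $P=\Pr(X\in\mathcal X)$ and $\bar\varphi_\alpha=E\Psi/P$. We have $\tilde\varphi_\alpha=\Psi/\{P+O_p(n^{-1/2})\}$, and $\|E\Psi\|_*\le C$ by (8). Together with (11), this gives

$$\|\tilde\varphi_\alpha-\bar\varphi_\alpha\|_*^2=O_p\{1/(nh_0)\},\qquad\sup|\bar\varphi_\alpha-\varphi_\alpha|=o(\delta)+O(1/N_0)=o(\delta).\tag{17}$$

By (16) and Chebyshev's inequality, $\tilde c_\alpha$ differs from $E[\bar\varphi_\alpha(X_\alpha)\mid X\in\mathcal X]$ by $O_p\{(nh_0)^{-1/2}\}$. Let $\bar\eta$ be the nonrandom argument of $F$ in (2), with $\bar\varphi_\alpha$ in place of $\varphi_\alpha$. Absorbing the constant errors into one component, we obtain

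$$\tilde m=F(\bar\eta+g),\qquad g(x)=\sum_\alpha g_\alpha(x_\alpha),\qquad\|g_\alpha\|_*^2=O_p\{1/(nh_0)\}.$$

Since $nh_0^2\to\infty$, (16) yields

$$\sup|g|=o_p(1),\qquad\sum_{X_i\in\mathcal X}(1+|u_i|)g(X_i)^2=O_p(1/h_0)=o_p(s).\tag{18}$$

By (3) and (17), the nonrandom function $f=m-F(\bar\eta)$ equals $\delta\{\lambda+o(1)\}$ on $\{\pi>0\}$. There,

$$D_i=f(X_i)-F'\{\bar\eta(X_i)\}g(X_i)+O\{g(X_i)^2\}.\tag{19}$$

Equations (18) and (19) prove (12).

***Proof of (13).*** Call a vector $z$ that vanishes where $\pi_i=0$ *noise* if it has two properties. First, $|z_i|\le C(1+|u_i|)$ for all $i$, with probability tending to one. Second, for every bounded measurable nonrandom $\psi$,

$$E\Big\{\sum_iz_i\psi(X_i)\Big\}^2\le Cn\sup\psi^2.$$

Clearly $\Pi u$ is noise. So is $Su$: we have $|(Su)_i|\le CR_h(X_i)$, and the conditional variance of $\psi^\top Su$ given the design is at most $C\sup\psi^2\sum_lR_h(X_l)^2$.

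Next let $\bar v(x)=E(v_1\mid X_1=x)$, which is $o(\delta)$ by (11). The entries of $v-\bar v$ are bounded because of the cut-off. The sum $\sum_i\psi(X_i)\{v_i-\bar v(X_i)\}$ has mean zero, and deleting observation $l$ changes it by at most

$$C\sup|\psi|\,\{1+(1+|Y_l|)R_h^{(l)}(X_l)\}.$$

By Efron–Stein, $v-\bar v$ is noise, and so are its products with $\Pi$ and $\bar\Pi$. The part $\bar v$ contributes at most $C\|\bar v\|\|D\|=o_p(s)$ to (13).

It remains to show that $z^\top D=o_p(s)$ whenever $z$ is noise. The first term of (19) contributes $O_p(n^{1/2}\delta)=O_p(s^{1/2})$. The last contributes $o_p(s)$, by (18).

For the middle term, expand $g_\alpha=\sum_{\nu\ge0}\gamma_\nu e_\nu$ in the uniformly bounded orthonormal cosine basis of $\mathcal X_\alpha$. The series converges uniformly because $g_\alpha$ is Lipschitz. Parseval's identity for $g_\alpha$ and $g_\alpha'$ gives

$$\sum_\nu(1+h_0^2\nu^2)\gamma_\nu^2\le C\|g_\alpha\|_*^2.$$

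The variables $\zeta_\nu=\sum_iz_iF'\{\bar\eta(X_i)\}e_\nu(X_{\alpha i})$ satisfy $E\zeta_\nu^2\le Cn$. Since $\sum_\nu(1+h_0^2\nu^2)^{-1}\le C/h_0$, Cauchy–Schwarz gives

$$\Big(\sum_\nu\gamma_\nu\zeta_\nu\Big)^2\le C\|g_\alpha\|_*^2\sum_\nu\frac{\zeta_\nu^2}{1+h_0^2\nu^2}=O_p\Big(\frac1{nh_0}\Big)O_p\Big(\frac n{h_0}\Big)=o_p(s^2).$$

The inequality holds sample by sample, so the dependence between $g_\alpha$ and $z$ is irrelevant. Summing over $\alpha$ proves (13).

***Proof of (14).*** Where $\pi_i>0$,

$$\hat p_h(X_i)B_i=n^{-1}\sum_{l\ne i}K_h(X_i-X_l)\{m(X_l)-m(X_i)\}.$$

Given $X_i$, this has mean $o(\delta)$ by (5). Its variance is $O(h^2/N)$, because $m$ varies by $O(h)$ over a window. Summing second moments gives the bound on $\|B\|^2$.

By (5) and (8), $E|v_i|^3\le CN^{-3/2}$; observation $i$ itself contributes at most $C(1+|Y_i|)/N$ to $v_i$. Finally, $nN^{-3/2}=s(nh^{2d})^{-1/2}=o(s)$.

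***Proof of (15).*** With probability tending to one, each of $A_j$ and $a_j$ has entries $O(1/N)$ that vanish when $|X_i-X_l|>2h$. Each row then contributes at most $C/n$ to $h^d$ times the sum of squared entries.

Call $i$ *regular* if the ball of radius $3h$ about $X_i$ lies in $\mathcal X$ and $\pi$ oscillates by at most $\epsilon_n$ on it. If $\epsilon_n\to0$ slowly enough, A(d) shows that only $o_p(n)$ nonzero rows are irregular. These rows can be ignored. By (9), uniformly over regular $i$ and all $l\ne i$, both $NA_{j,il}$ and $Na_{j,il}$ equal

$$\kappa_j(X_i)L_j\{(X_i-X_l)/h\}+o_p(1).$$

Here $(\kappa_j,L_j)$ is, for $j=0,1,2,3$ respectively,

$$(\bar\pi/p,\ K*K),\qquad(\pi/p,\ K),\qquad(\pi^2,\ K),\qquad(\pi/p,\ 2K-K*K).$$

Apply (9) to $L_j^2$, and then the law of large numbers. Both $V_{nj}$ and $2h^d\sum_{i\ne l}A_{j,il}^2\sigma_i^2\sigma_l^2$ tend in probability to

$$V_j=2\int L_j^2\int\kappa_j^2\sigma^4p^2,$$

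with $m$ and $\sigma^2$ at their limits. This is positive by A(d), since $\int L_j=1$. Likewise, $(S\lambda)_i$ is bounded and equals $\lambda_i\pi_i^2p_i+o_p(1)$ uniformly over regular $i$. Hence $n^{-1}\lambda^\top S\lambda\to_p\Lambda_2$.

Now condition on the design and write $A=A_j$. The diagonal part of $h^{d/2}u^\top Au$ has mean $\mu_{nj}$ and variance $O(1/N)$.

Cut $\mathcal U$ along the first coordinate into $O(h^{-1/2})$ slabs of width $h^{1/2}$. A nonzero entry joining two slabs involves points within $2h$ of a cut. There are $O(nh^{1/2})$ such points, by (10). The products $u_iu_l$, $i<l$, are uncorrelated, so discarding these entries costs variance $O(h^{1/2})$. What remains is a sum of independent centred variables, one for each slab:

$$U_\nu=2h^{d/2}\sum_{i\in\text{slab }\nu}u_i\sum_{l\in\text{slab }\nu,\ l<i}A_{il}u_l.$$

Apply Burkholder's inequality to the outer sum and then to the inner sum. A slab holds $O(nh^{1/2})$ points, so

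$$EU_\nu^4\le C\Big(h^d\sum_{i\in\text{slab }\nu}\sum_lA_{il}^2\Big)^2\le Ch.$$

Thus $\sum_\nu EU_\nu^4=O(h^{1/2})$, while $\sum_\nu EU_\nu^2\to_pV_j$. Lyapunov's theorem gives the normal limit conditionally on the design, in probability, and therefore unconditionally. ∎

**PROOF OF THEOREM 2.** Condition B(c) was used only to obtain (9), the fact that $N_0\ge1$, and the last equality of (17). With exponential moments and $N_0\ge n^\epsilon$, truncation at $\log^2n$ proves (9), with failure probability smaller than any power of $n$.

Take $G$ to be the identity, without loss of generality. In computing $E\Psi(t)$, we may then replace $\Gamma\{\hat\theta_{h_0}(x)\}$, at $x=(t,X_{\underline\alpha1})$, by

$$m(x)+\chi\{\hat p_{h_0}(x)\}\,n^{-1}\sum_iK_{h_0}(x-X_i)\{Y_i-m(x)\}.$$

Here $\chi$ is bounded and Lipschitz, with $\chi(y)=1/y$ for $y\ge c/2$ and $c$ as in (5). The errors $u_i$ integrate out. The term $i=1$ is then $O\{(h_0+\delta)/N_0\}$ and is nonzero with probability $O(h_0)$.

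For $i\ne1$, condition on $X_1$ and on $y=(x-X_i)/h_0$. Integrating out the other observations replaces $\chi(\hat p_{h_0})$ by a constant plus an even function of $y$ of size $O(1/N_0)$. The constant contributes $o(\delta)$ in total, by (5). The even function is integrated against

$$K(y)\{m(x-h_0y)-m(x)\}p(x-h_0y),$$

whose even part is $O(h_0^2)+o(\delta)$. Hence $\bar\varphi_\alpha-\varphi_\alpha=o(\delta)+O(h_0^2/N_0)=o(\delta)$, and (17) holds. ∎

**VERIFICATION OF EXAMPLE 1.** (i) Let $i$ maximize $X_{2i}$. Its gap to the next largest value is of order $(\log n)^{-1/2}$ in probability, which far exceeds $h_0$. The window around $(t,X_{\underline1i})$ is then empty whenever $|t-X_{1i}|>h_0$.

(ii) The denominators are bounded away from zero. Bernstein's inequality and a grid bound the stochastic errors of both smoothers by $O_p\{(\log n/N_0)^{1/2}\}=o_p(h)$, uniformly. The pilot bias is $O(h_0)$, so $\sup|\tilde m-m|=o_p(h)$. At $x_1=th$, however,

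$$\hat m(x)-m(x)=-h\,\frac{\int_{-1}^tyk(y)\,dy}{\int_{-1}^tk(y)\,dy}+o_p(h),$$

and the ratio is not identically zero on $[0,1]$. So $n\hat\omega_0\ge cnh^3$ with probability tending to one. Since $nh^{d+3}\to\infty$, this dominates $s\mu_{n0}=O_p(h^{-d})$, while $V_{n0}=O_p(1)$. ∎

**VERIFICATION OF EXAMPLE 2.** Here $N_0=1/\delta=n^{11/28}\ge n^{3/8}$, so only the last equality in (17) is affected. Observation 1 enters its own summand of $\Psi(t)$ with probability $O(h_0)$. Expand $\log\hat r_{h_0}-\log\hat p_{h_0}$, smoothly cut off, to second order. The remainder has mean $O(N_0^{-3/2})$ by (8), so

$$\bar\varphi_\alpha=-\tfrac12(\operatorname{var}\hat r_{h_0}-\operatorname{var}\hat p_{h_0})+o(\delta)=-\delta\{\kappa+o(1)\},\qquad\kappa=\tfrac18\int K^2.$$

Then $\bar\eta$ has the same expansion, and $f=\delta\{\kappa+o(1)\}$ in (19). The rest of the proof applies with $\lambda\equiv\kappa$, and gives $T_{nj}-\Delta_{nj}(\kappa)\Rightarrow N(0,1)$. ∎

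**VERIFICATION OF EXAMPLE 3.** Given $X_i\in\mathcal X$, the variable $\hat p_h(X_i)B_i$ has mean zero, variance asymptotic to $h^2N^{-1}\int y_1^2K^2(y)\,dy$, and fourth moment $O(h^4/N^2)$. Thus

$$\Xi_n=h^{d-2}\sum_{X_i\in\mathcal X}\hat p_h(X_i)^2B_i^2$$

has a positive limiting mean and a bounded second moment, so it does not tend to zero in probability. Neither does $\beta_{n0}=-\beta_{n3}=h^{2-d/2}\Xi_n\{1+o_p(1)\}$ when $d\ge4$.

Two sequences that differ by a term of fixed sign can both converge to $N(0,1)$ only if that term is $o_p(1)$, as one sees by comparing the means of their arctangents. Theorem 1 therefore rules out (7) without $\beta_{nj}$. ∎
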